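# Bonds and the additive integrality gap for packing Steiner trees in a graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the minimum excess capacity needed to pack Steiner trees can lie above the bound from the LP-relaxation with one variable per tree. Consider a class of graphs closed under minors and subdivision, with arbitrary nets and capacities. We show that the worst difference on $m$ edges is zero for forests, is $\Theta(\log m)$ if the class contains a cycle and its bonds (minimal cuts) have bounded size, and is $\Omega(m^{1/4})$ otherwise. The exponent $1/4$ is best possible. The logarithmic gap already occurs on a cycle with nets of at most three terminals. For cycles we also give a polynomial algorithm that finds a routing of congestion $\mathrm{OPT}+O(\log \mathrm{OPT})$.

**Keywords:** Steiner tree, packing, LP-relaxation, bond, discrepancy.

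## 1. Introduction

This paper concerns the strength of LP lower bounds for packing Steiner trees, the problem that models global routing in circuit layout. We use the terminology of Chopra [4].

Let $G=(V,E)$ be a connected graph with $m$ edges and positive integer capacities $c_e$. We are given *nets* $N_1,\dots,N_k\subseteq V$, whose nodes are called *terminals*. A *routing* $\Gamma$ selects for each net a tree containing its terminals. The *traffic* $U(\Gamma,e)$ is the number of selected trees that use $e$. The minimum excess capacity is

$$u^*=\min_\Gamma\ \max_{e\in E}\ \max\{0,\,U(\Gamma,e)-c_e\}. \tag{1.1}$$

A *fractional routing* $z$ gives weights $z_{iT}\ge 0$, of total one, to the Steiner trees $T$ of each net $i$. Its traffic is $U(z,e)=\sum_i\sum_{T\ni e}z_{iT}$. Minimizing (1.1) over fractional routings gives a lower bound $u_{\rm LP}$. This is the LP-relaxation of the *explicit formulation*.

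Chopra proved that this relaxation is at least as strong as the undirected cut, directed cut and multi-commodity flow relaxations. His partition bound is also at most $\lceil u_{\rm LP}\rceil$. In all 54 of his main test problems, the upper and lower bounds on $u^*$ came within two of each other. This suggests a question that we have not found in the literature. *Which property of the graph keeps $u^*-u_{\rm LP}$ small for all nets and capacities?*

The general rounding methods give errors that can be polynomial in $m$. Randomized rounding (Raghavan and Thompson [16]) loses $O(\sqrt{W\log m}+\log m)$ when the fractional traffic is at most $W$. The method of Karp et al. [11] loses an amount of the order of the size of a tree. Standard discrepancy theory [13,19] gives $O(\sqrt m)$. For two-terminal nets the loss is bounded by a constant on cycles (Schrijver et al. [18], see also [21]) and on outerplanar graphs (see [1]).

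With larger nets, even the cycle is nontrivial. Minimizing the maximum traffic, or *congestion*, on a cycle is known as hypergraph embedding in a cycle. Ganley and Cohoon [9] showed that it is NP-hard. Gonzalez [10] gave a 2-approximation, and Deng and Li [5] gave a polynomial time approximation scheme.

Our answer is that, once edges may be subdivided, the deciding property is the size of the largest *bond*. A bond is a cut $\delta(X)$ both of whose sides are connected. If bonds have bounded size, the gap is $O(\log m)$, whatever the sizes of the nets. This order is attained on a cycle with nets of at most three terminals. If bonds are unbounded, a minor of a subdivision has gap $\Omega(m^{1/4})$. These examples are series–parallel and use nets with $O(\sqrt m)$ terminals. On cycles we also obtain congestion $\mathrm{OPT}+15\log_2\mathrm{OPT}+51$ in polynomial time. This improves asymptotically on the errors of both the approximation scheme and randomized rounding.

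The logarithm is related to the discrepancy of three permutations, which is $O(\log n)$ by Bohus [3] and can be $\Omega(\log n)$ by Newman and Nikolov [15] (see also Franks [8]). These results do not settle our question. A routing may use trees to which the LP gives no weight, and it is not penalized for leaving capacity unused. Moreover, even with small bonds a tree need not be described by a bounded number of intervals.

Section 2 states the classification and gives two rounding lemmas. Section 3 treats cycles, section 4 graphs with small bonds, and section 5 graphs with large bonds. Section 6 lists some remaining questions.

We assume that each net has at least two terminals and that all leaves of a Steiner tree are terminals. Parallel edges are allowed, and two nodes joined by at least two edges form a 2-connected graph. Logarithms are to base two, and $[\,\cdot\,]$ is 1 or 0 according as the enclosed condition holds or fails.

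## 2. The gap of a class of graphs

### 2.1. THE CLASSIFICATION

Let $\gamma(G)$ be the supremum of $u^*-u_{\rm LP}$ over all nets and capacities on $G$. Let $\rho(G)$ be the least $r$ such that every fractional routing $z$, of any list of nets, admits a routing $\Gamma$ with $U(\Gamma,e)\le U(z,e)+r$ for all $e$. Then $\gamma(G)\le\rho(G)$.

A Steiner tree is a union of Steiner trees in the blocks of $G$, for the nets obtained by moving each terminal to the nearest node of the block. These trees can be chosen independently. Hence $\rho(G)$ is at most the largest value of $\rho$ on a block.

Let $\beta(G)$ be the size of a largest bond. It does not increase on passing to a connected minor, since two disjoint connected node sets of $G$ can be extended to a partition of $V$ into two connected sets. A *theta graph* consists of two nodes, the *hubs*, joined by at least two internally disjoint paths, the *threads*.

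**THEOREM 2.1.1**

Let $\mathcal G$ be a class of graphs closed under minors and subdivision. Let $\gamma_{\mathcal G}(m)$ be the largest value of $\gamma$ on a connected member with at most $m$ edges.

(i) If $\mathcal G$ contains only forests, then $\gamma_{\mathcal G}(m)=0$.

(ii) If $\mathcal G$ contains a cycle and $\beta$ is bounded on $\mathcal G$, then $\gamma_{\mathcal G}(m)=\Theta(\log m)$.

(iii) If $\beta$ is unbounded on $\mathcal G$, then $\gamma_{\mathcal G}(m)=\Omega(m^{1/4})$.

The class of graphs whose blocks are single edges or theta graphs falls under (iii) and has $\gamma_{\mathcal G}(m)=O(m^{1/4}\log m)$.

The theorem reduces to four propositions. In case (i), each net has only one Steiner tree. In case (ii), the class contains all cycles, and propositions 3.1.1 and 4.3.1 apply.

In case (iii), take a member with a bond of at least $q+1$ edges. Subdivide these edges, contract the two sides and delete any surplus paths. This gives the theta graph of proposition 5.1.1, which we use with the largest power of two $q$ satisfying $2q(q+1)\le m$. The final assertion follows from proposition 5.2.1.

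*Remark 2.1.1*

Case (ii) covers cacti and the subdivisions of any fixed graph with a cycle. It also covers 2-connected graphs with arbitrarily many independent cycles. For example, a ring of rings, obtained by doubling and then subdividing the edges of a cycle, has $\beta=4$.

### 2.2. ROUNDING VECTORS OF SMALL VARIATION

The *variation* of $v\in\mathbb Z^n$ is $\operatorname{var}(v)=\sum_{t=1}^n|v_t-v_{t-1}|$, where $v_0=0$. The vector $v$ is a sum of $\operatorname{var}(v)$ *steps* $\pm(0,\dots,0,1,\dots,1)$. The *position* of a step is the index of its first nonzero entry.

Suppose that each of $k$ items has a finite list of vectors, each with a cost. A fractional selection $z$ gives nonnegative weights of total one to each list. Put

$$S(z)=\sum_{i,v}z_{iv}\,v,\qquad \mu(z)=\sum_i\Big(1-\max_v z_{iv}\Big).$$

The next lemma adapts the argument of Bohus [3]. We measure progress by $\mu$ instead of by the number of fractional variables.

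**LEMMA 2.2.1**

Suppose that all listed vectors have variation at most $b$, where $b\ge1$. Let $M\ge\max\{1,\min\{\mu(z),n\}\}$. There is an integral selection $z'$, of cost at most that of $z$, with

$$\|S(z')-S(z)\|_\infty\le b\,(5\log M+17).$$

For fixed $b$ it can be found in polynomial time.

*Proof*

Consider the polytope of fractional selections that satisfy $r$ additional equations. A vertex has at most $k+r$ positive entries, so at most $r$ of its items are fractional. An item with $s$ positive entries contributes at most $1-1/s\le(s-1)/2$ to $\mu$. Thus a vertex has $\mu\le r/2$. By first passing, if necessary, to a cheapest vertex with the same value of $S$, we may assume that $\mu(z)\le M$.

We now describe one phase, starting from a selection $z$ with $\mu=\mu(z)$. For each item choose a vector $v^i$ of largest weight. For every other vector $v$ in its list, write $v-v^i$ as a sum of at most $2b$ steps, and give each of these steps the weight $z_{iv}\le1/2$. Then $S(z)$ equals $\sum_i v^i$ plus the weighted sum of all the steps. The total weight of the steps is at most $2b\mu$.

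Sort the steps by position and cut the sorted list into groups, closing a group as soon as its weight reaches $4b$. There are at most $\lfloor\mu/2\rfloor+1$ groups, each of weight less than $4b+1/2$. For each group, require that the total weight of its positive steps and the total weight of its negative steps both stay fixed. Move to a cheapest vertex satisfying these equations. The new value of $\mu$ is at most $\mu/2+1$.

A coordinate of $S$ depends on an initial segment of the sorted list. Complete groups contribute the same amount as before. The contribution of the one incomplete group changes by at most the weight of that group. So the phase changes each coordinate by at most $4.5\,b$.

After $\lceil\log M\rceil$ phases we have $\mu<3$. One further phase has at most four equations and leaves at most four fractional items. Give each of them its cheapest vector of positive weight. This changes a coordinate by at most $8b$. The total change is at most $4.5\,b(\log M+2)+8b$. □

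### 2.3. REDUCTION TO PAIRS OF TREES

A *pair* consists of two Steiner trees $T_i,T_i'$ for the same net $N_i$. We say that a list of pairs can be *merged with error* $D$ if there is a routing $\Gamma$ of their nets with

$$U(\Gamma,e)\le\tfrac12\sum_i\big([e\in T_i]+[e\in T_i']\big)+D\qquad(e\in E). \tag{2.1}$$

The trees of $\Gamma$ need not belong to the pairs. The following is the binary rounding device of Lovász et al. [13].

**LEMMA 2.3.1**

Suppose that, for every $k$, any list of at most $k$ pairs in $G$ can be merged with error $D(k)\ge0$. Then $\rho(G)\le\sum_{j\ge0}2^{-j}D(2^jm)$.

*Proof*

Pass to a vertex among the fractional routings with the given traffic. At most $m$ nets are then fractional, and we set the others aside. Since there are finitely many routings, it suffices by continuity to treat weights that are multiples of $2^{-p}$ for some $p$. Each net then has a list of $2^p$ trees of equal weight.

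When each net has $2^{j+1}$ trees, arrange them in $2^j$ pairs and merge all the pairs together. This leaves $2^j$ trees per net, each of weight $2^{-j}$. The traffic grows by at most $2^{-j}D(2^jm)$. Repeat for $j=p-1,\dots,0$. □

## 3. Cycles

The terminals of a net cut a cycle into paths, which we call the *intervals* of the net. A Steiner tree is obtained by omitting one interval.

### 3.1. THE LOWER BOUND

**PROPOSITION 3.1.1**

Let $h\ge2$ be even. On the cycle with $3\cdot2^h$ edges there is an instance with equal capacities, at most three terminals per net, $u_{\rm LP}=0$ and $u^*\ge h/6$.

*Proof*

Put $n=2^h$. The nodes are the integers modulo $3n$, and $e_t=[t-1,t]$. Consider the $n-1$ dyadic ranges $(x,y]$ obtained from $(0,n]$ by repeated halving, down to length two. For such a range, with midpoint $w$, introduce the net

$$\{x,\ n+w,\ 2n+y\}$$

and its two translates by $n$ and $2n$. There are $k=3(n-1)$ nets.

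For $1\le t\le n$ let $E_t=\{e_t,e_{n+t},e_{2n+t}\}$. The intervals from $x$ to $n+w$, from $n+w$ to $2n+y$, and from $2n+y$ to $3n+x$ contain respectively

$$1+[x<t\le w],\qquad 1+[w<t\le y],\qquad 1-[x<t\le y] \tag{3.1}$$

edges of $E_t$. (The third interval is empty for the range $(0,n]$.) The same counts hold for the translates, since $E_t$ is invariant under translation by $n$.

Let each net omit its first and its second interval with weight $1/2$ each. Every $t$ lies in $h$ ranges, so the total traffic on $E_t$ is $2k-3h/2$. By symmetry it is shared equally among the three edges. Give every edge the capacity $c=2(n-1)-h/2$. Then $u_{\rm LP}=0$.

Now take any routing. Say that a net *claims* the right half of its range if it omits its second interval, and that it claims the left half otherwise. By (3.1), its tree uses at least two edges of $E_t$, unless $t$ lies in the claimed half, in which case it uses at least one.

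Each range has three nets, so one of its halves is claimed by at most one of them. Start at $(0,n]$ and move $h$ times into such a half. We arrive at a point $t$ that lies in the claimed half of at most $h$ nets. The total traffic on $E_t$ is therefore at least $2k-h=3c+h/2$. □

The descent is in the spirit of Hoffman's binary tree example in discrepancy theory (see [14]). A descent through nested intervals also appears in Ripatti's additive gaps for bin packing [17].

### 3.2. A MATCHING ALGORITHM

**PROPOSITION 3.2.1**

Let $G$ be a cycle with nonnegative edge lengths. Let $z$ be a fractional routing with traffic at most $W$, where $W\ge1$. In polynomial time one can find a routing $\Gamma$, of total length at most that of $z$, with

$$U(\Gamma,e)\le U(z,e)+15\log\min\{W,m\}+51\qquad(e\in E).$$

*Proof*

Number the edges around the cycle. The incidence vector of a path has variation at most three. An edge $e$ lies in exactly one interval of net $i$, so this net contributes at least $1-\max_Tz_{iT}$ to $U(z,e)$. Hence $\mu(z)\le W$. Apply lemma 2.2.1 with $b=3$, taking lengths as costs. □

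On a cycle the explicit formulation has only $\sum_i|N_i|$ tree variables, so its LP-relaxation can be solved in polynomial time. Choosing $z$ to minimize congestion gives a routing of congestion at most $\mathrm{OPT}+15\log\mathrm{OPT}+51$. By proposition 3.1.1, the order of this error cannot be improved relative to the LP bound.

## 4. Graphs with small bonds

In a ring of rings, a tree makes a separate choice in each small ring, so its incidence vector can have large variation. We deal with this in two ways. First, we split each pair of trees into independent exchanges of bounded size. Second, we postpone the choice of a path through any subgraph that is merely crossed.

### 4.1. RINGS OF CELLS

Define the *depth* of a graph recursively. A forest has depth zero. A 2-connected graph $B$ has depth $1+\min_e\operatorname{depth}(B-e)$. Any other graph has the largest depth of its blocks. It follows that $\operatorname{depth}(G)\le1+\operatorname{depth}(G-e)$ for every edge $e$.

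This parameter is essentially the deletion-depth of DeVos et al. [6]. The next lemma is known, and its main step is due to Seymour (see [6,7]). We include a proof.

**LEMMA 4.1.1**

A connected graph $G$ has depth at most $\beta(G)^2$.

*Proof*

We may assume that $G$ is 2-connected. Let $D$ be a largest bond, with sides $X$ and $Y$. We claim that every bond $D'$ of $G[X]$ is smaller than $D$. Suppose instead that $|D'|\ge|D|$, and let $X_1,X_2$ be the sides of $D'$.

If both $X_1$ and $X_2$ have edges to $Y$, then $\delta(X_1)$ is a bond of $G$ larger than $D$. So assume that $X_2$ has no edge to $Y$. By Menger's theorem there are two paths from $Y$ to $X_2$ with disjoint nonempty interiors in $X_1$. Extend these interiors to a partition of $X_1$ into connected sets $A_1,A_2$. Then $\delta(Y\cup A_1)$ and $\delta(Y\cup A_2)$ are bonds. Their sizes sum to $|D|+|D'|$ plus twice the number of edges between $A_1$ and $A_2$. This exceeds $2|D|$, a contradiction.

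The same claim holds for $G[Y]$. By induction, $\operatorname{depth}(G)\le\beta+(\beta-1)^2\le\beta^2$. □

Let $B$ be 2-connected, and let $e_B$ attain the minimum in the definition of depth. The blocks of $B-e_B$ form a chain between the ends of $e_B$. Together with $e_B$ they form a *ring*, whose members we call the *cells* of $B$. Each cell meets the rest of $B$ only in two nodes, its *poles*. A cell is either a single edge or 2-connected. In the second case we decompose it in the same way.

If the original graph has depth $d$ and is placed at level 0, its cells occupy levels $1,\dots,d$. Each edge lies in at most $d$ cells. There are at most $2m$ cells in all, because every ring has at least two.

### 4.2. SPLITTING A PAIR INTO EXCHANGES

A *two-tree graph* $H$ is an edge-disjoint union of a red tree and a blue tree, each with at least one edge, in which every node that is not *common* to both trees has degree at least three. In particular, every leaf of either tree is common.

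**LEMMA 4.2.1**

Let $H$ be a two-tree graph and let $d\ge\beta(H)^2$. The edges of $H$ can be partitioned into sets of at most $(56d)^d$ edges, called *exchanges*, with the following property. If we keep either all the red or all the blue edges of each exchange, then the kept edges connect all common nodes.

*Proof*

We use induction on the number of edges. Call a subgraph $K$ with $E(K)\ne E(H)$ *separable* if

- its red edges form a nontrivial tree, and so do its blue edges, and
- every node of $K$ incident with an edge outside $K$ lies on both of these trees.

Suppose that $K$ is separable. Then $K$ is a two-tree graph, and its common nodes are the common nodes of $H$ that lie in $K$. Contracting $K$ contracts a subtree of each tree. One of the two resulting trees has a leaf other than the contracted node. This leaf is common, so both trees retain an edge. Thus $H/K$ is also a two-tree graph, and the contracted node is common.

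Both graphs are smaller minors of $H$, so we may partition their edges by induction. The kept edges of $K$ connect its common nodes, which include all nodes at which other edges attach. The kept edges of $H/K$ connect the remaining common nodes to $K$. This proves the lemma for $H$.

It remains to show that if no subgraph is separable, then $H$ has at most $(56d)^d$ edges. In that case $E(H)$ serves as a single exchange.

Suppose that $H=H_1\cup H_2$, where $H_1$ and $H_2$ each have an edge and share only the node $v$. Each $H_j-v$ contains a leaf of one of the trees, and hence a common node. Both trees therefore pass through $v$ into both parts, and $H_1$ is separable. So $H$ is 2-connected. Decompose it into cells, using at most $d$ levels by lemma 4.1.1. It suffices to show that every ring has at most $56d$ cells.

Let $B$ be $H$ itself or a 2-connected cell, at level $j\le d-1$. At most $2j$ nodes of $B$ are incident with edges outside $B$, since each level adds at most two poles. Remove from the ring of $B$ the cell $e_B$ and all cells containing one of these nodes. At most $4j+1$ cells are removed, and the others form at most $2j+1$ runs of consecutive cells. A run meets the rest of $H$ only at its two ends.

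The red edges in a run therefore form at most two trees. Such a tree has edges in consecutive cells, and it joins the poles of each of these cells except possibly the first and the last. The same holds for blue. So all but at most eight cells of the run are *regular*, meaning that each colour present in the cell joins its poles within the cell.

In a regular cell the edges of one colour form a tree, because each of their components contains a pole. A regular cell with both colours would thus be separable. Hence a regular cell has one colour, contains no cycle, and is a single edge.

The pole between two consecutive regular cells has degree two in $H$. It is therefore common, and is a leaf of both trees. If three consecutive cells were regular, the middle edge would be an entire tree. There would then be only two common nodes, and the degree condition would force the other tree to be a single edge as well. This is impossible, as $H$ has at least three edges.

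A run thus has at most $8+2\cdot9=26$ cells. The ring has at most $(4j+1)+26(2j+1)\le56d$ cells. □

### 4.3. THE ROUNDING

**PROPOSITION 4.3.1**

If $G$ is connected and $\beta(G)\le\beta$, where $\beta\ge2$, then $\rho(G)\le2^{O(\beta^2\log\beta)}\log 2m$.

*Proof*

We may assume that $G$ is 2-connected. Decompose it into cells, using at most $d=\beta^2$ levels. By lemma 2.3.1, it suffices to merge an arbitrary list of pairs with an error of the stated order.

*Step 1. Form the exchanges.* Consider a pair $T,T'$. Cut each tree at the nodes lying in both trees and at its own nodes of degree at least three. Call the resulting paths *segments*. Replace the segments of $T$ by red edges and those of $T'$ by blue edges. This gives a two-tree graph $H$ whose common nodes include the net.

The graph $H$ arises from a minor of $G$ by doubling some edges, so $\beta(H)\le2\beta$. Lemma 4.2.1 partitions the segments into exchanges of size at most $F=(224\beta^2)^{4\beta^2}$.

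*Step 2. Describe the segments by cells.* A *traversal* of a cell is a path within the cell between its poles. Cut a path $P$ at the poles of the top ring. Every part except possibly the first and the last is a traversal, and the traversed cells are consecutive on the ring. A part that is not a traversal lies in a 2-connected cell, and we treat it recursively. In this way $P$ becomes a concatenation of traversals that fill fewer than $2^d$ stretches of consecutive cells.

Order all cells so that the cells of each ring appear together, in ring order. Let $v(P)$ be the vector that counts the traversals of each cell in this decomposition. A stretch has variation at most four, so $\operatorname{var}(v(P))\le2^{d+2}$.

*Step 3. Choose the colours.* Make each exchange of each pair an item. Its two vectors are the sum of $v(P)$ over its red segments and the sum over its blue segments. Each has weight $1/2$ and variation at most $b=2^{d+2}F$.

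Let $n_Q$ be the number of traversals of the cell $Q$ by all segments of all pairs. By lemma 2.2.1, we can keep one colour from each exchange so that at most $n_Q/2+\Delta$ traversals of $Q$ are kept, for every $Q$, where

$$\Delta=b\,(5\log2m+17).$$

*Step 4. Reroute the kept traversals.* Let $\ell_Q(e)$ be the number of the original $n_Q$ traversals of $Q$ that use $e$. With edge capacities $\lceil\ell_Q(e)/2\rceil$, every cut of $Q$ separating its poles has capacity at least $n_Q/2$. By the integral max-flow min-cut theorem, there are $\lceil n_Q/2\rceil$ paths between the poles that respect these capacities. Replace the kept traversals of $Q$ by these paths, together with at most $\Delta$ further paths chosen arbitrarily.

Each kept segment has become a walk with the same ends. By lemma 4.2.1, the walks belonging to a pair connect its net, so they contain a Steiner tree. The traffic of these trees on $e$ is at most

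$$\sum_{Q\ni e}\Big(\frac{\ell_Q(e)}2+\frac12+\Delta\Big).$$

Each occurrence of $e$ in a tree of a pair belongs to exactly one of the original traversals. Also, $e$ lies in at most $d$ cells. Hence (2.1) holds with $D=d(\Delta+1/2)$. □

## 5. Graphs with large bonds

### 5.1. THE LOWER BOUND

We encode the discrepancy of a finite plane, which is bounded below by a classical eigenvalue argument (see [2]). The additional difficulty is that a tree containing both hubs can make a different choice on each thread. We show that few nets can afford such a tree.

**PROPOSITION 5.1.1**

Let $q\ge2$ be a power of two. On the theta graph with $q+1$ threads of $2q$ edges each, there is an instance with $u_{\rm LP}=0$ and $u^*\ge\sqrt q/20$.

*Proof*

Index the nets by the $q^2$ points of the affine plane of order $q$. Index the threads by its $q+1$ parallel classes. Number the lines of each class from 1 to $q$, and let $p_{ij}$ be the number of the line of class $j$ through the point $i$.

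Call the hubs $s$ and $s'$. On thread $j$, net $i$ has as terminals the nodes at distance $p_{ij}$ from $s$ and from $s'$ along the thread. For $1\le t\le q$, let $e_{jt}$ and $e'_{jt}$ be the $t$th edges of this thread counted from $s$ and from $s'$.

Each net has a tree that reaches all its terminals from $s$. This tree uses every edge $e_{jt}$, and it uses $e'_{jt}$ exactly when $t>p_{ij}$. There is a symmetric tree at $s'$. Give each of the two weight $1/2$. Put $I_{jt}=\{i:p_{ij}\ge t\}$. The traffic on both $e_{jt}$ and $e'_{jt}$ is then the positive integer

$$q^2-|I_{jt}|/2.$$

Take this as their capacity, so that $u_{\rm LP}=0$.

Consider a routing $\{T_i\}$ with excess $u=u^*$. Every tree uses at least one end edge of each thread. Define

$$x_{ij}=[e_{j1}\in T_i]-[e'_{j1}\in T_i].$$

The two end edges of a thread have total capacity $q^2$. So, for each $j$, at most $2u$ nets have $x_{ij}=0$.

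If $x_{ij}=1$, the terminals on thread $j$ are reached from $s$, and $T_i$ uses every $e_{jt}$. If $x_{ij}=-1$, they are reached from $s'$, and $T_i$ uses $e_{jt}$ whenever $i\notin I_{jt}$. The traffic on $e_{jt}$ is therefore at least

$$q^2-2u-|\{i\in I_{jt}:x_{ij}=-1\}|.$$

It follows that at least $|I_{jt}|/2-3u$ members of $I_{jt}$ have $x_{ij}=-1$. The edge $e'_{jt}$ gives the same bound for $x_{ij}=1$. Hence $|\sum_{i\in I_{jt}}x_{ij}|\le6u$. Taking differences, every line $\ell$ of class $j$ satisfies

$$\Big|\sum_{i\in\ell}x_{ij}\Big|\le12u. \tag{5.1}$$

Let $C$ be the set of nets with $x_{ij}=0$ for some $j$. Then $|C|\le2u(q+1)\le3uq$. A tree containing both hubs contains a whole thread, so its net lies in $C$. For $i\notin C$, the value $x_{ij}$ is therefore a sign $\chi_i$ that does not depend on $j$. Put $\chi_i=0$ for $i\in C$. By (5.1),

$$\Big|\sum_{i\in\ell}\chi_i\Big|\le12u+|\ell\cap C|\qquad\text{for every line }\ell. \tag{5.2}$$

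Each point lies on $q+1$ lines, and any two points lie on exactly one. So every real vector $y$ satisfies

$$\sum_\ell\Big(\sum_{i\in\ell}y_i\Big)^2=q\sum_iy_i^2+\Big(\sum_iy_i\Big)^2.$$

Apply this to $\chi$ and to the incidence vector of $C$. Taking Euclidean norms over the $q^2+q$ lines in (5.2) gives

$$\sqrt{q^3-q|C|}\le12u\sqrt{q^2+q}+\sqrt{q|C|+|C|^2}.$$

Since $u$ is an integer, $q|C|\le3u^2q^2$. The right side is at most $(12\sqrt{3/2}+\sqrt{12})\,uq\le19uq$. Thus $q^3\le364u^2q^2$, and $u\ge\sqrt q/20$. □

### 5.2. THE EXPONENT CANNOT BE RAISED

We use the following theorem of Spencer et al. [20]. For any $r$ permutations of a set of $k$ elements, there is an assignment of signs to the elements under which every prefix of every permutation has sum $O(\sqrt r\log2k)$ in absolute value.

We also need to know that a random subset of vectors can repair the error caused by giving random signs to the others. The proof is a chaining argument with a negative offset, a technique used in learning theory [12].

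**LEMMA 5.2.1**

Let $v_1,\dots,v_k\in\{0,\pm1\}^n$ have variation at most six, where $n\le m$. Let $0<\varepsilon\le1$ and $\Lambda=\log2km$. Independently for each $i$, put $i$ in $C$ with probability $\varepsilon$, and otherwise give it a uniform random sign $\chi_i$. With probability greater than $1-1/(2m)$, there is a vector $y\in[-1,1]^C$ with

$$\Big\|\sum_{i\notin C}\chi_iv_i+\sum_{i\in C}y_iv_i\Big\|_\infty=O(\Lambda^2/\varepsilon).$$

*Proof*

By the minimax theorem, the smallest attainable norm is the maximum, over $\|\lambda\|_1\le1$, of

$$\Phi(\lambda)=\sum_{i\notin C}\chi_if_i-\sum_{i\in C}|f_i|,\qquad\text{where }f_i=\langle\lambda,v_i\rangle.$$

For $l\ge0$, round the suffix sums of the positive part and of the negative part of $\lambda$ down to multiples of $2^{-l}$. This defines a vector $\lambda^l$ that is $2^{-l}$ times a sum of at most $2^l$ signed unit vectors. So there are at most $(2m+1)^{2^l}$ possibilities for $\lambda^l$. Its suffix sums are within $2^{-l}$ of those of $\lambda$, and hence $|\langle\lambda^l,v_i\rangle-f_i|\le6\cdot2^{-l}$.

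Let $g_i^l=\langle\lambda^l,v_i\rangle$ if this number has absolute value at least $12\cdot2^{-l}$, and let $g_i^l=0$ otherwise. Then $g^0=0$ and $|g_i^l-f_i|\le18\cdot2^{-l}$. The increments $h^l=g^l-g^{l-1}$ satisfy $|h_i^l|\le54\cdot2^{-l}$, and $h_i^l=0$ unless $|f_i|\ge6\cdot2^{-l}$. Summing a geometric series gives $\sum_l|h_i^l|\le18|f_i|$. Therefore

$$\Phi(\lambda)\le18+\sum_{l=1}^{\lceil\log2k\rceil}X(h^l),\qquad X(h)=\sum_{i\notin C}\chi_ih_i-\frac1{18}\sum_{i\in C}|h_i|. \tag{5.3}$$

Fix a possible value $h$ of $h^l$, and put $\theta=\varepsilon2^l/1944$. Then $a=\theta|h_i|$ is at most $\varepsilon/36$. Index $i$ contributes to $\mathbb E\,e^{\theta X(h)}$ the factor

$$(1-\varepsilon)\cosh a+\varepsilon e^{-a/18}\le1+a^2-\varepsilon a/36\le1.$$

So $X(h)>K\Lambda/\varepsilon$ has probability at most $\exp(-2^lK\Lambda/1944)$. There are at most $(2m+1)^{2^{l+1}}$ possible values of $h^l$. For a large enough absolute constant $K$, the sum of these probabilities over all $l$ and $h$ is less than $1/(2m)$. The result follows from (5.3). □

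**PROPOSITION 5.2.1**

Every theta graph $G$ satisfies $\rho(G)=O(m^{1/4}\log2m)$.

*Proof*

By lemma 2.3.1, it suffices to merge $k$ pairs with error $O(k^{1/4}\Lambda)$, where $\Lambda=\log2km$. Let $G$ have $q$ threads, and order the edges along each thread. A tree meets a thread in a prefix and a suffix, or in a single subpath. Hence the difference $v_{ij}$ of the incidence vectors of $T_i$ and $T_i'$ on thread $j$ has variation at most six.

We choose signs $\chi_{ij}$, and on thread $j$ we take the edges of $T_i$ if $\chi_{ij}=1$ and those of $T_i'$ otherwise. The resulting error on this thread is at most $\frac12\|\sum_i\chi_{ij}v_{ij}\|_\infty$.

Suppose first that $q\le\sqrt k$. For each thread $j$, each sign, and each $r\le6$, order the pairs by the position of the $r$th step of that sign in $v_{ij}$. Pairs with no such step go last. Apply the theorem of Spencer et al. to these $12q$ permutations, and use the resulting signs $\chi_i$ on every thread. Each net then receives one of its two trees. Every coordinate of $\sum_i\chi_iv_{ij}$ is a signed sum of twelve prefix sums, so the error is $O(\sqrt q\,\Lambda)=O(k^{1/4}\Lambda)$.

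Now suppose that $q>\sqrt k$. Put $\varepsilon=\min\{1,\Lambda k^{-1/4}\}$, and draw $C$ and $\chi$ as in lemma 5.2.1. By Markov's inequality and a union bound, there is an outcome with $|C|\le2\varepsilon k$ for which the conclusion of the lemma holds on all $q\le m$ threads. If $\varepsilon=1$, we simply take $y=0$. In either case the norm on each thread is $O(k^{1/4}\Lambda)$.

For $i\notin C$, use the sign $\chi_i$ on every thread. For $i\in C$, round the vector $y$ of each thread to signs by lemma 2.2.1. This adds $O(\Lambda)$ to the error.

Finally, give each net in $C$ one complete thread in addition, spreading these evenly over the threads. This adds at most $1+2\varepsilon k/q=O(k^{1/4}\Lambda)$ to the traffic. The hubs are now joined for each such net. On any thread, the chosen edges either form an entire Steiner tree for the net or join each of its terminals on that thread to a hub. So every net is connected. □

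Propositions 3.1.1, 4.3.1, 5.1.1 and 5.2.1 complete the proof of theorem 2.1.1.

## 6. Conclusions and further research

For classes closed under minors and subdivision, the size of the bonds decides how closely the explicit formulation determines the minimum excess capacity. No such class has a gap that grows faster than $\log m$ but more slowly than $m^{1/4}$. In our lower bound examples $u_{\rm LP}=0$, so the cut, flow and partition bounds of [4] all vanish there as well. On cycles, proposition 3.2.1 gives a rounding procedure whose error has the best possible order and which does not increase the length.

We have not determined the right dependence on $\beta$. The factor in proposition 4.3.1 is exponential, while proposition 5.1.1 shows only that it must be at least of order $\sqrt\beta/\log\beta$. For theta graphs, a factor of $\log m$ separates our two bounds.

Theorem 2.1.1 also leaves a range of exponents from $1/4$ to $1/2$ in case (iii). It would be interesting to know which of them occur, and how the classification changes when the number of terminals per net is bounded.
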